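# THE WORST-CASE INDEX DIMENSION OF COMBINED SEMI-INFINITE AND SEMI-DEFINITE PROGRAMS WITH TAME DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Every compact convex semi-algebraic set in $\mathbb R^n$ is described by linear inequalities indexed by a sphere of dimension $n-1$. We show that, in the worst case, semi-definite constraints and auxiliary variables hardly reduce this dimension. For every $n$ there is such a set whose exact representations by combined semi-infinite and semi-definite programs all have index sets of dimension at least $n-5000\sqrt n$. The semi-infinite constraints are scalar, and their data are assumed tame, which covers semi-algebraic, restricted analytic and exponential data. The sizes of the matrices are unrestricted. The proof rests on an exact formula: the least index dimension of a truncated moment cone on Euclidean space is the dimension of the family of extreme nonnegative polynomials that are not squares. This number is 17 for bivariate sextics and 24 for trivariate quartics.

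## 1. Introduction

Write $S^p$ for the space of real symmetric matrices of order $p$, put $A\bullet X=\operatorname{tr}(AX)$, and write $X\succeq0$ when $X$ is positive semi-definite. Li, Yang, Teo and Wu [12] studied the combined semi-infinite and semi-definite programming problem

$$\sup\ C\bullet X\quad\text{s.t.}\quad\begin{cases}A_i\bullet X=a_i,& i=1,\dots,l,\\ B(t)\bullet X\le b(t),& t\in T,\\ X\succeq0.\end{cases}\tag{SISDP}$$

Their method discretises the index set $T$, and is practical only when $\dim T$ is small [12, Remark 2.3]. They observe that replacing $X\succeq0$ by linear inequalities raises the index dimension from 1 to about $p$, and give this as the reason for keeping both kinds of constraint. It is then natural to ask how far a well-chosen semi-definite constraint can lower the index dimension of a given convex problem.

Some restriction on the data is needed. Any closed convex set is cut out by countably many inequalities. Multiplying these by sufficiently small bump functions with disjoint supports gives a $C^\infty$ system on $T=[0,1]$.

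We therefore assume that the nonempty set $T$ and the maps $B,b$ are *tame*, that is, definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [6]. This allows semi-algebraic data, analytic functions on compact boxes, exponentials, logarithms and their compositions. We do not assume that $T$ is compact or that a Slater point exists.

Let $\mathscr F$ be the feasible set of (SISDP). We say that the problem *represents* a nonempty closed convex set $K$ if $K$ is the closure of $\pi(\mathscr F)$ for some affine map $\pi$. Equivalently, every linear objective has the same supremum on $K$ and on $\pi(\mathscr F)$. The *index dimension* $\iota(K)$ is the least value of $\dim T$ among tame representations of $K$.

Since $p$ and $l$ are arbitrary, free variables and several semi-definite blocks are allowed. Taking the closure of an affine image does not increase $\iota$.

**EXAMPLE 1.1.** A tame set of dimension zero is finite. Hence $\iota(K)=0$ exactly when $K$ is the closure of a *spectrahedral shadow*, that is, of an affine image of the feasible set of an ordinary semi-definite program.

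**EXAMPLE 1.2.** Let $K\subset\mathbb R^n$ be compact, convex and semi-algebraic, with support function $h_K$. Then
$$K=\{x: t^Tx\le h_K(t)\text{ for all }|t|=1\}.$$
Thus $\iota(K)\le n-1$, without any use of semi-definiteness or lifting.

**EXAMPLE 1.3.** Let $V$ be the space of polynomials of degree at most $2e$ on $\mathbb R^k$, and let $V_+$ be the cone of its nonnegative elements. The dual cone $M(V)\subset V^*$ is the closed truncated moment cone. It is described by positive semi-definiteness of the moment matrix, together with one inequality for each extreme ray of $V_+$ that is not generated by a square.

Nemirovski [13] asked whether every convex semi-algebraic set is a spectrahedral shadow, and Helton and Nie [10] conjectured that it is. Scheiderer [18] disproved this, with moment cones among his counterexamples. Later counterexamples include sets of separable states [7], copositive cones [3] and certain hyperbolicity cones [14].

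All these results separate $\iota=0$ from $\iota>0$. Closed convex hulls of semi-algebraic curves are spectrahedral shadows [17], so for semi-algebraic data they also exclude $\dim T=1$. Other lower bounds concern the sizes of the semi-definite blocks [1, 11], which are unrestricted here. We know of no published lower bound for $\iota$ that grows with $n$.

We prove that the trivial bound in Example 1.2 is asymptotically the truth:
$$n-5000\sqrt n\ \le\ \max_K\iota(K)\ \le\ n-1,\tag{1.1}$$
where $K$ ranges over the compact convex semi-algebraic subsets of $\mathbb R^n$. The constant is not optimised, and the lower bound is positive only for $n>2.5\times10^7$.

The proof has two parts. First, we show that the description in Example 1.3 has the smallest possible index dimension, and that the same holds for a wider class of polynomial spaces. Second, we show that the extreme rays of a cone of positive semi-definite matrix polynomials of dimension $N$ can form a family of dimension $N-O(\sqrt N)$.

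The first part builds on three known ideas. One is the factorisation of valid inequalities through a lift [9]. Another is the matrix square-root argument in [18, Proposition 3.2], credited there to Hanselka. The third is Scheiderer's infinitesimal rescaling at a general point [18]; see [7] for an analytic treatment. What we add is control of the dimension of the set of rescaled semi-infinite constraints. The second part starts from Robinson's sextic [15].

Section 2 provides dual certificates and a rescaling lemma. Section 3 determines the index dimension of moment cones, and Section 4 constructs the extreme matrix polynomials. In Section 5 we prove (1.1) and treat two specific classes of problems.

## 2. Dual certificates and rescaling

We use the following facts about tame sets and maps [5, 6].

- **(T1)** Sets defined from tame sets by first-order formulae are tame. Tame maps do not increase dimension, and dimensions add under products.
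- **(T2)** If $D$ is tame and nonempty, then $\dim(\overline D\setminus D)<\dim D$.
- **(T3)** A tame family of nonempty sets has a tame selection.
- **(T4)** A tame map on a nonempty open subset of $\mathbb R^k$ is real analytic on some nonempty open subset.

Consider a tame problem (SISDP) with $\mathscr F\ne\emptyset$, and fix $X_0$ in the relative interior of $\mathscr F$. Every matrix in the affine hull $\operatorname{aff}\mathscr F$ has its range inside that of $X_0$. After restricting to this range, we may assume that $X_0$ is positive definite.

Let $\mathscr A$ be the space of affine functions on $\operatorname{aff}\mathscr F$, and let $\mathscr C\subset\mathscr A$ be the cone of those that are nonnegative on $\mathscr F$.

**LEMMA 2.1.** *There is a tame set $\Gamma\subset\mathscr C$ with $\dim\Gamma\le\dim T$ such that every element of $\mathscr C$ has the form*
$$X\mapsto Z\bullet X+\sum_{i=1}^{\kappa}\omega_ig_i(X),\qquad Z\succeq0,\quad \omega_i\ge0,\quad g_i\in\Gamma,$$
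*where $\kappa=\dim\mathscr A$.*

**PROOF.** Every nonzero $g\in\mathscr C$ has $g(X_0)>0$, and the set $\{g\in\mathscr C:g(X_0)=1\}$ is compact. Put $g_t(X)=b(t)-B(t)\bullet X$. Let $\Gamma$ consist of the constant function 1 and the closure of
$$\{g_t/g_t(X_0):t\in T,\ g_t\ne0\text{ in }\mathscr A\}.$$
Then $\Gamma$ is compact, and $\dim\Gamma\le\dim T$ by (T1) and (T2).

The functions $Z\bullet X$ with $Z\succeq0$ and $Z\bullet X_0=1$ also form a compact set. Both sets lie in the hyperplane $g(X_0)=1$, so together they generate a closed convex cone $\mathscr C_1\subset\mathscr C$.

Suppose that $g\in\mathscr C\setminus\mathscr C_1$. There is a linear functional $\lambda$ on $\mathscr A$ that is nonnegative on $\mathscr C_1$ and has $\lambda(g)<0$. By adding a small multiple of evaluation at $X_0$ and rescaling, we may assume that $\lambda(1)=1$. Then $\lambda$ is evaluation at a point $X\in\operatorname{aff}\mathscr F$. This point satisfies every constraint, although $g(X)<0$, a contradiction.

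Thus $\mathscr C=\mathscr C_1$, and Carathéodory's theorem bounds the number of terms. ∎

**LEMMA 2.2.** *Let $W$ be a finite-dimensional space of real analytic functions on a connected neighbourhood of $z_0\in\mathbb R^k$. There are a basis $(w_j)$ of $W$, integers $e_j\ge0$ and linearly independent polynomials $p_j$ such that*
$$w_j^\epsilon(\xi):=\epsilon^{-e_j}w_j(z_0+\epsilon\xi)\longrightarrow p_j(\xi)$$
*locally uniformly as $\epsilon\downarrow0$. The following statements hold along any sequence $\epsilon\downarrow0$.*

(a) *If the functions $\sum_jc_j(\epsilon)w_j^\epsilon$ are uniformly bounded on the unit ball, then the vectors $c(\epsilon)$ are bounded.*

(b) *Let each $s_\epsilon$ be a sum of squares of elements of $W$. If the functions $s_\epsilon(z_0+\epsilon\xi)$ are uniformly bounded on the unit ball, then a subsequence converges locally uniformly to a sum of squares of polynomials.*

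**PROOF.** Choose a basis adapted to the filtration of $W$ by order of vanishing at $z_0$. Let $p_j$ be the lowest homogeneous term of $w_j$ at $z_0$, and let $e_j$ be its degree. The $p_j$ are independent, and the convergence follows from the Taylor series.

The Gram matrices $\Delta_\epsilon$ of the $w_j^\epsilon$ in $L^2$ of the unit ball therefore converge to a positive definite matrix. This proves (a).

For (b), write $s_\epsilon(z_0+\epsilon\xi)=\sum_{j,j'}(Y_\epsilon)_{jj'}w_j^\epsilon(\xi) w_{j'}^\epsilon(\xi)$ with $Y_\epsilon\succeq0$. Integration shows that $Y_\epsilon\bullet\Delta_\epsilon$ is bounded. Hence $Y_\epsilon$ has a convergent subsequence, whose limit is positive semi-definite. ∎

## 3. The index dimension of moment cones

We call a nonzero finite-dimensional space $V$ of real polynomials on $\mathbb R^k$ *admissible* if it has two properties.

1. If $f\in V$, $z_0\in\mathbb R^k$ and $\epsilon>0$, then $f((z-z_0)/\epsilon)\in V$.
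2. If $h$ is a polynomial and $0\le h\le f$ on $\mathbb R^k$ for some $f\in V$, then $h\in V$.

Spaces defined by a bound on the total degree, or by separate bounds in two groups of variables, are admissible.

Define $V_+$ and $M(V)$ as in Example 1.3, and fix a Euclidean norm on $V$. Let $\mathscr E(V)$ be the set of elements of norm one that generate extreme rays of $V_+$ and are not squares of polynomials. This set is semi-algebraic. Put $e(V)=\dim\mathscr E(V)$, with $e(V)=0$ if the set is empty.

Finally, let $Q=\{q:q\text{ is a polynomial and }q^2\in V\}$. Since $(q+q')^2\le2q^2+2q'^2$, property 2 shows that $Q$ is a vector space and that products of two of its elements lie in $V$.

**THEOREM 3.1.** *Let $V$ be admissible. Then*
$$\iota(M(V))=e(V).$$
*More generally, let $K\subset V^*$ be nonempty, closed and convex, and put $P=\{f\in V:\ell(f)\ge0\text{ for all }\ell\in K\}$. Suppose that $V_+\subset P$, and that there is a nonempty open set $O\subset\mathbb R^k$ on which every $f\in P$ is nonnegative. Then $\iota(K)\ge e(V)$.*

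**PROOF.** The closed pointed cone $V_+$ is generated by its extreme rays. Hence $M(V)$ is defined by
$$\ell(q^2)\ge0\quad(q\in Q),\qquad \ell(F)\ge0\quad(F\in\mathscr E(V)).$$
The first condition is a linear matrix inequality, so $\iota(M(V))\le e(V)$.

It remains to prove the general lower bound, which applies to $K=M(V)$ with $P=V_+$. Take a tame representation of $K$ with $\dim T=d$, and use the notation of Section 2.

*Step 1: lifting the point evaluations.* Define a linear map $j:V\to\mathscr A$ by $(jf)(X)=\pi(X)(f)$. Then $j^{-1}(\mathscr C)=P$.

Choose $f^\circ$ in the relative interior of $P$, and let $\mathscr C'$ be the face of $\mathscr C$ that has $jf^\circ$ in its relative interior. Then $j(P)\subset\mathscr C'$. Put $L=\operatorname{span}\mathscr C'$, so that $\mathscr C'=\mathscr C\cap L$.

The range of $j:j^{-1}(L)\to L$ meets the relative interior of $\mathscr C'$. By conic duality [16, Corollary 16.3.2], every linear functional on $j^{-1}(L)$ that is nonnegative on $P$ equals $\lambda\circ j$ for some $\lambda\in L^*$ that is nonnegative on $\mathscr C'$. In particular, for each $z\in O$ there is $\lambda_z\in L^*$ with
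$$\lambda_z\ge0\ \text{ on }\mathscr C',\qquad\lambda_z(jf)=f(z)\quad(f\in P).$$
After replacing $O$ by a ball, we may choose $\lambda_z$ tamely in $z$, by (T3).

*Step 2: a decomposition on $O$.* The matrices $Z\succeq0$ for which the function $Z\bullet X$ lies in $\mathscr C'$ form a face of the positive semi-definite cone. They are therefore the matrices $JYJ^T$ with $Y\succeq0$, for a fixed matrix $J$.

The value of $\lambda_z$ on the function $(JYJ^T)\bullet X$ is linear in $Y$ and nonnegative for $Y\succeq0$. Hence it equals
$$Y\bullet\Lambda(z)=\|Y^{1/2}\Lambda(z)^{1/2}\|_F^2\qquad(Y\succeq0)$$
for a tame matrix function $\Lambda(z)\succeq0$. By (T4), we may shrink the ball $O$ so that $\lambda_z$ and $\Lambda(z)^{1/2}$ are analytic on it.

Let $W_0$ be the span of the entries of $\Lambda(z)^{1/2}$. For $g\in L$ put $\hat g(z)=\lambda_z(g)$, and let $W=\{\hat g:g\in L\}$. Both spaces are finite-dimensional.

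For $f\in V_+$, apply Lemma 2.1 to $jf$. All summands lie in $\mathscr C'$, because $\mathscr C'$ is a face. Applying $\lambda_z$ gives
$$f=s+\sum_i\omega_i\hat g_i\quad\text{on }O.\tag{3.1}$$
Here $s$ is a sum of squares of elements of $W_0$, there are at most $\kappa$ indices $i$, and $\omega_i>0$, $g_i\in\Gamma\cap\mathscr C'$. Each $\hat g_i$ is nonnegative on $O$. We omit those that are identically zero.

*Step 3: the rescaled constraints.* Fix $z_0\in O$, and apply Lemma 2.2 to $W$. If $\hat g=\sum_jc_j(g)w_j$, then
$$\hat g(z_0+\epsilon\xi)=\sum_jc_j(g,\epsilon)\,w_j^\epsilon(\xi),\qquad c_j(g,\epsilon)=\epsilon^{e_j}c_j(g).$$
The set
$$\mathscr B=\Big\{\Big(\epsilon,\frac{c(g,\epsilon)}{|c(g,\epsilon)|}\Big):0<\epsilon<1,\ g\in\Gamma\cap\mathscr C',\ \hat g\ne0\Big\}$$
is tame and has dimension at most $d+1$. Put
$$\mathscr H=\{c:(0,c)\in\overline{\mathscr B}\}.$$
Since $\{0\}\times\mathscr H\subset\overline{\mathscr B}\setminus\mathscr B$, (T2) gives $\dim\mathscr H\le d$. For $c\in\mathscr H$, the polynomial $p_c=\sum_jc_jp_j$ is nonzero. It is nonnegative on all of $\mathbb R^k$, because the sets $(O-z_0)/\epsilon$ exhaust $\mathbb R^k$.

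*Step 4: every non-square extreme ray occurs in $\mathscr H$.* Let $F\in\mathscr E(V)$. Apply (3.1) to $f(z)=F((z-z_0)/\epsilon)$, which lies in $V_+$, and substitute $z=z_0+\epsilon\xi$. This writes $F(\xi)$ as a sum of at most $\kappa+1$ nonnegative terms, each of which is therefore bounded on the unit ball independently of $\epsilon$.

Use Lemma 2.2(b) for $W_0$ and Lemma 2.2(a) for $W$. Along a subsequence $\epsilon\downarrow0$ we obtain
$$F=\sum_a q_a^2+\sum_i\beta_ip_{c^{(i)}},\qquad \beta_i\ge0,\quad c^{(i)}\in\mathscr H,$$
where the $q_a$ are polynomials.

Every summand lies between $0$ and $F$. By admissibility it belongs to $V_+$, and by extremality it is a multiple of $F$. Since $F$ is not a square, all $q_a$ vanish. Hence $F=p_c/\|p_c\|$ for some $c\in\mathscr H$ with $p_c\in V$.

Thus $\mathscr E(V)$ is contained in a tame image of a subset of $\mathscr H$, and $e(V)\le d$. ∎

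The next result shows that, for moment cones, a saving of the order of the square root of the dimension is always available. Its proof extends the familiar observation, used for example in [2], that a non-square exposed form must have many zeros.

**THEOREM 3.2.** *Let $V$ be admissible and spanned by squares, with $\mathscr E(V)\ne\emptyset$. Put $N=\dim V$ and $r=\dim Q$. Then*
$$\iota(M(V))\le N-r-1<N-\sqrt{2N}.$$

**PROOF.** Let $o$ be the sum of the squares of a basis of $Q$. Admissibility gives $1\in Q$, so $o>0$, and every $f\in V$ is bounded by a multiple of $o$. Consequently $M(V)$ is generated by the compact closure of the set of functionals $f\mapsto f(z)/o(z)$. For each generator $\ell$, the quadratic form $q\mapsto\ell(q^2)$ on $Q$ has rank at most one.

Let $F$ generate an exposed ray of $V_+$, and suppose that $F$ is not a square. Put $\Phi=\{\ell\in M(V):\ell(F)=0\}$. A functional that exposes $F$ lies in $\Phi$ and is positive on $q^2$ for every nonzero $q\in Q$. Its quadratic form thus has rank $r$. By Carathéodory's theorem, it is a nonnegative combination of at most $\dim\Phi$ generators. Hence $\dim\Phi\ge r$.

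The non-square exposed elements form a semi-algebraic cone. Take $F$ in a smooth stratum of largest dimension. Every $\ell\in\Phi$ attains its minimum over this stratum at $F$, and so annihilates the tangent space. The stratum has dimension at most $N-r$, and the corresponding rays form a family of dimension at most $N-r-1$.

Exposed rays are dense among extreme rays [16, Theorem 18.6], and the set of squares is closed. Therefore $e(V)\le N-r-1$, and Theorem 3.1 applies. Finally, $N\le r(r+1)/2$ gives $r+1>\sqrt{2N}$. ∎

## 4. Extreme matrix polynomials

Let $\mathscr S$ be the space of polynomials of degree at most 6 on $\mathbb R^{14}$. Its dimension is
$$\sigma=\binom{20}{6}=38760.$$
Let $V_m$ be the space of symmetric $m\times m$ matrices with entries in $\mathscr S$, so that
$$N_m:=\dim V_m=\sigma m(m+1)/2.$$

We identify $G\in V_m$ with the polynomial $y^TG(x)y$, where $y=(1,\eta)$ and $\eta\in\mathbb R^{m-1}$. These are exactly the polynomials of degree at most 6 in $x$ and at most 2 in $\eta$. Thus $V_m$ is admissible and spanned by squares, with $\dim Q=\binom{17}{3}m=680m$. Its nonnegative elements are the $G$ with $G(x)\succeq0$ for all $x$.

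**THEOREM 4.1.** *For $m\ge2$, the set $\mathscr X_m$ of generators of norm one of the extreme rays of $(V_m)_+$ has dimension at least $N_m-16\sigma m$.*

We shall perturb a diagonal matrix by an almost arbitrary off-diagonal one. We then show that any extreme summand of the resulting matrix determines the perturbation up to $O(m)$ parameters.

### 4.1. The diagonal entries

Robinson's form [15] is
$$R=a^6+b^6+c^6-(a^4b^2+a^2b^4+a^4c^2+a^2c^4+b^4c^2+b^2c^4)+3a^2b^2c^2.$$
By Schur's inequality it is nonnegative, and its real projective zeros are the ten points
$$(1,\pm1,\pm1),\quad(1,\pm1,0),\quad(1,0,\pm1),\quad(0,1,\pm1).$$
The following properties are classical (see [4, 15]). We include the short verification.

**LEMMA 4.1.** *No nonzero cubic form vanishes at these ten points. Every sextic form that is singular at all of them is a multiple of $R$.*

**PROOF.** Both conditions are invariant under sign changes of the variables, so we may treat each parity type separately. Put $(u,v,w)=(a^2,b^2,c^2)$.

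The cubic $abc$ does not vanish at $(1,1,1)$. If $a(\alpha u+\beta v+\gamma w)$ vanishes at the ten points, then $\alpha+\beta=\alpha+\gamma=\alpha+\beta+\gamma=0$, so it is zero. The other cubic types are symmetric to this one.

Suppose that $ab\,q(u,v,w)$ is singular at the ten points, where $q$ is quadratic. Then $q$ is singular at $(1,1,1)$ and vanishes at $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. It therefore vanishes on three distinct lines, so $q=0$.

It remains to consider a cubic $\phi(u,v,w)$. Let $\alpha,\beta,\gamma,\theta$ be the coefficients of $u^3,v^3,w^3,uvw$. The singularity at $(1,1,0)$ gives $\phi(u,v,0)=(u-v)^2(\alpha u+\beta v)$, and similarly on the other coordinate lines. The gradient of $\phi$ at $(1,1,1)$ is then $(\theta-3\alpha,\theta-3\beta,\theta-3\gamma)$. Its vanishing gives $\phi=\alpha R$. ∎

Choose a line at infinity that avoids the ten zeros. From now on $R$ is a polynomial on $\mathbb R^2$ with positive definite leading form and a zero set $Y$ of ten points. By Lemma 4.1, polynomials of degree at most 3 interpolate uniquely on $Y$.

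Write $x=(x_1,\dots,x_7)\in(\mathbb R^2)^7$, and call the $x_b$ *blocks*. Put
$$R_b(x)=R(x_b),\qquad Z=Y^7,\qquad I=\{h\in\mathscr S:h|_Z=0\}.$$

**LEMMA 4.2.** (a) *We have $\dim I=3780$. Each monomial in the leading form of a nonzero $h\in I$ has degree at least 4 in one of the blocks.*

(b) *The nonnegative elements of $I$ are the nonnegative combinations of $R_1,\dots,R_7$.*

**PROOF.** For a monomial $\mu$ in two variables, put $\tilde\mu=\mu$ if $\deg\mu\le3$. Otherwise let $\tilde\mu$ be $\mu$ minus its cubic interpolant on $Y$. The products $\prod_b\tilde\mu_b(x_b)$ with $\sum_b\deg\mu_b\le6$ form a basis of $\mathscr S$, and their leading forms are distinct monomials.

At most one factor in each product has degree 4 or more. Let $\mathscr S_b$ be the span of the products in which the $b$th factor does, and let $\mathscr S_0$ be the span of the remaining ones.

Elements of $\mathscr S_b$ vanish whenever $x_b\in Y$. Restriction to $Z$ is injective on $\mathscr S_0$, by interpolation in each block. Hence $I=\bigoplus_{b=1}^7\mathscr S_b$. Since $\dim\mathscr S_b=5\cdot91+6\cdot13+7=540$, part (a) follows.

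Let $h=\sum_bh_b$ be nonnegative, with $h_b\in\mathscr S_b$. Fix $(x_2,\dots,x_7)\in Y^6$. As a polynomial in $x_1$, $h$ is nonnegative and vanishes on $Y$, so it is singular there. By Lemma 4.1 it equals $cR(x_1)$ with $c\ge0$.

The terms of $h$ of degree 6 in $x_1$ have constant coefficients, so $c$ does not depend on the point of $Y^6$. Thus $h_1-cR_1\in\mathscr S_1$ vanishes on $\mathbb R^2\times Y^6$. Interpolation in the last six blocks gives $h_1=cR_1$. The other blocks are treated in the same way. ∎

**LEMMA 4.3.** *There is an invertible linear map $\gamma$ of $\mathbb R^{14}$ such that $I\cap(I\circ\gamma)=\{0\}$.*

**PROOF.** Put $(\gamma x)_c=x_c+x_{c+1}+x_{c+3}$, with indices modulo 7. The triples $\{c,c+1,c+3\}$ are the lines of the Fano plane, so each pair of indices lies in exactly one triple. The incidence matrix of this plane is invertible, and hence so is $\gamma$.

Let $\mathscr L$ be the space of linear forms on $\mathbb R^{14}$. Let $\Pi_b\subset\mathscr L$ be spanned by the two coordinates of $x_b$, and let $\Pi_c'$ be spanned by those of $(\gamma x)_c$.

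Suppose that $I\cap(I\circ\gamma)$ has a nonzero element. Multiply its leading form by a power of a linear form to reach degree 6. By Lemma 4.2(a), this gives a nonzero sextic form
$$h=\sum_bh_b=\sum_ch'_c,\qquad h_b\in\Pi_b^4\mathscr L^2,\quad h'_c\in(\Pi_c')^4\mathscr L^2.$$
By cyclic symmetry, it suffices to prove that $h_1=0$.

The symbol of a homogeneous second-order differential operator with constant coefficients is a quadratic form on $\mathscr L$. If three such symbols vanish on a plane $\Pi$, then the product of the three operators annihilates $\Pi^4\mathscr L^2$. To see this, choose coordinates whose first two members span $\Pi$. Each term of the product differentiates at least three times in the remaining coordinates.

Let $D$ be a second-order monomial operator containing a derivative in the first block. Its symbol vanishes on $\Pi_b$ for $b\ne1$.

For each $c$, choose two distinct indices $p,q\ne1$ in the $c$th triple. Consider the operators that are bilinear in the derivatives of blocks $p$ and $q$. Their symbols vanish on every $\Pi_b$ and on $\Pi'_{c'}$ for $c'\ne c$, and their restrictions to $\Pi'_c$ give all quadratic forms on that plane. We can therefore add to $D$ an operator not involving the first block, so that the symbol of the sum $\tilde D$ vanishes on every $\Pi'_c$ and on every $\Pi_b$ with $b\ne1$.

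For any three such operators, $\tilde D_1\tilde D_2\tilde D_3$ annihilates $h$ and $h_2,\dots,h_7$. Hence it annihilates $h_1$.

If $h_1\ne0$, choose a monomial of $h_1$ whose degree $e\ge4$ in the first block is smallest. The corresponding sixth-order derivative factors as $D_1D_2D_3$, with a derivative of the first block in each factor. All other terms of $\tilde D_1\tilde D_2\tilde D_3$ have total order 6 and order less than $e$ in the first block, so they annihilate $h_1$. Thus $D_1D_2D_3h_1=0$, contrary to the choice of the monomial. ∎

Choose invertible affine maps $\gamma_1,\dots,\gamma_m$ of $\mathbb R^{14}$, and put
$$Z_i=\gamma_i^{-1}(Z),\qquad I_i=I\circ\gamma_i,\qquad\mathscr R_i=\operatorname{span}_b(R_b\circ\gamma_i),\qquad f_i=\sum_bR_b\circ\gamma_i.$$
We require that, whenever $i\ne j$,
$$I_i\cap I_j=\{0\},\qquad R_b\circ\gamma_i>0\ \text{ on }Z_j\quad(b=1,\dots,7).\tag{4.1}$$
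These are finitely many nonempty Zariski-open conditions on $(\gamma_1,\dots,\gamma_m)$. The first is nonempty by Lemma 4.3, and the second by translation. They can therefore be met simultaneously.

### 4.2. The off-diagonal entries

We now homogenise. Elements of $\mathscr S$ are regarded as functions on the compact space $\mathbb P=\mathbb{RP}^{14}$, by evaluating sextic forms at unit vectors of $\mathbb R^{15}$. The form $|x|^6$ becomes the constant function $\mathbf 1$. The zero set of $f_i$ in $\mathbb P$ is $Z_i$, since the leading form of $f_i$ is positive definite. By (4.1), the $Z_i$ are pairwise disjoint.

Call a subset of $Z_i$ *full* if every element of $\mathscr S$ that vanishes on it belongs to $I_i$. Choose a functional
$$\psi_i(h)=\sum_{z\in Z_i}\omega_zh(z),\qquad\omega_z>0,$$
that is not a linear combination of evaluations on any non-full subset. This only requires avoiding finitely many proper subspaces of the span of the evaluations on $Z_i$. Choose also a linear complement $\mathscr S_i'$ of $\mathscr R_i$ in $\mathscr S$ with $\mathbf 1\in\mathscr S'_i$.

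For $i\ne j$, call $e\in\mathscr S$ *$(i,j)$-exceptional* if
$$e=f_ie'/h\quad\text{on some full subset of }Z_j$$
for some $e'\in I_i$ and some $h\in\mathscr R_i$ that is positive on $Z_j$. The subset, $e'$ and $h$ determine $e$ modulo $I_j$. The exceptional elements therefore form a semi-algebraic set of dimension at most $3780+7+3780<\sigma$.

Let $\mathscr N\subset V_m$ be the space of matrices with zero diagonal. We can choose a closed ball $\Omega\subset\mathscr N$ of positive radius such that $E_{ij}$ is not $(i,j)$-exceptional for any $E\in\Omega$ and any $i\ne j$.

For $E\in\Omega$ and $0<\delta\le1$, consider the auxiliary problem
$$\min\ \sum_{i=1}^m\psi_i(g_i)\quad\text{s.t.}\quad\begin{cases}g_i\in f_i+\mathscr S'_i,&i=1,\dots,m,\\ G(x):=\operatorname{diag}(g(x))+\delta E(x)\succeq0,&x\in\mathbb P.\end{cases}\tag{$P_{E,\delta}$}$$

For a sufficiently large constant $c$, independent of $E$ and $\delta$, the choice $g_i=f_i+c\delta\mathbf 1$ is strictly feasible and has value $O(\delta)$. Every feasible $g_i$ is nonnegative.

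By Lemma 4.2(b), a nonnegative $h$ with $\psi_i(h)=0$ lies in $\mathscr R_i$. Thus the set of nonnegative $g_i\in f_i+\mathscr S'_i$ satisfying any fixed upper bound on $\psi_i(g_i)$ has no recession direction, and is compact. It follows that a minimiser exists. It also follows that minimisers satisfy
$$g_i\to f_i\quad\text{as }\delta\downarrow0,\text{ uniformly for }E\in\Omega,\tag{4.2}$$
because every limit lies in $\mathscr R_i\cap(f_i+\mathscr S'_i)=\{f_i\}$.

The problem is a linear semi-infinite program in at most $\sigma m$ variables, with constraints $y^TG(x)y\ge0$ indexed by $x\in\mathbb P$ and $|y|=1$. Its index set is compact, its data are continuous, and it has a Slater point. The Karush–Kuhn–Tucker conditions therefore hold with at most $\sigma m$ active constraints [8, Chapter 7].

Absorbing the multipliers into the vectors, we obtain points $x_\alpha\in\mathbb P$ and vectors $y_\alpha\in\mathbb R^m$, possibly zero, for $\alpha=1,\dots,\sigma m$, such that
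$$G(x_\alpha)y_\alpha=0,\qquad\sum_\alpha y_{\alpha,i}^2\,h(x_\alpha)=\psi_i(h)\quad(h\in\mathscr S_i',\ i=1,\dots,m).\tag{4.3}$$
For each $(E,\delta)$ we fix one minimiser $G$ and one such system.

**LEMMA 4.4.** *There is $\delta>0$ with the following property. Let $E\in\Omega$, and let $H\in(V_m)_+$ be nonzero with $H(x_\alpha)y_\alpha=0$ for all $\alpha$. Let $J$ be the set of $\alpha$ for which $\ker H(x_\alpha)$ is a line spanned by $y_\alpha$. Then the only $E'\in\mathscr N$ satisfying $E'(x_\alpha)y_\alpha=0$ for all $\alpha\in J$ is $E'=0$.*

**PROOF.** Suppose that there are counterexamples along a sequence $\delta\downarrow0$. Normalise $H$ and $E'$ to have norm one. The $y_\alpha$ are bounded, by (4.3) with $h=\mathbf 1$. After passing to a subsequence, we may assume that $E,H,E',x_\alpha,y_\alpha$ converge, and we mark their limits with bars. In particular $\bar E\in\Omega$, $\bar H\ne0$ and $\bar E'\ne0$.

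*Step 1: the limiting zeros.* By (4.2) and (4.3), $f_i(\bar x_\alpha)\bar y_{\alpha,i}=0$. Put $J_i=\{\alpha:\bar y_{\alpha,i}\ne0\}$. For $\alpha\in J_i$ we have $\bar x_\alpha\in Z_i$. Since the $Z_i$ are disjoint, $\bar y_\alpha$ is then a multiple of the coordinate vector $\mathbf e_i$.

The identity
$$\sum_{\alpha\in J_i}\bar y_{\alpha,i}^2\,h(\bar x_\alpha)=\psi_i(h)$$
holds on $\mathscr S_i'$ by (4.3), and on $\mathscr R_i$ because both sides vanish there. It therefore holds on $\mathscr S$. By the choice of $\psi_i$, the set $Z_i'=\{\bar x_\alpha:\alpha\in J_i\}$ is full.

For $\alpha\in J_i$, we now rescale $y_\alpha$ so that $y_{\alpha,i}=1$. Then $y_\alpha\to\mathbf e_i$.

*Step 2: $\bar H$ is diagonal.* For $\alpha\in J_i$ we have $\bar H(\bar x_\alpha)\mathbf e_i=0$. Hence every entry in the $i$th column of $\bar H$ belongs to $I_i$. Symmetry and (4.1) give $\bar H=\operatorname{diag}(h_1,\dots,h_m)$.

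By Lemma 4.2(b), $h_i$ is a nonnegative combination of the $R_b\circ\gamma_i$. Thus $h_i$ is either zero or positive on every $Z_j$ with $j\ne i$.

*Step 3: no $h_i$ is zero.* Let $\alpha\in J_i$ and $j\ne i$. Row $j$ of $G(x_\alpha)y_\alpha=0$ gives
$$\frac{y_{\alpha,j}}{\delta}\longrightarrow-\frac{\bar E_{ij}(\bar x_\alpha)}{f_j(\bar x_\alpha)}.$$
Divide row $j$ of $H(x_\alpha)y_\alpha=0$ by $\delta$. Since $\bar H$ is diagonal, we obtain
$$\frac{H_{ij}(x_\alpha)}{\delta}\longrightarrow\frac{h_j(\bar x_\alpha)\bar E_{ij}(\bar x_\alpha)}{f_j(\bar x_\alpha)}.$$
The same holds with $i$ and $j$ interchanged.

Evaluation on $Z_i'\cup Z_j'$ is injective on $\mathscr S$, by (4.1). The evaluation maps at the nearby points $x_\alpha$, $\alpha\in J_i\cup J_j$, are therefore eventually bounded below uniformly. Hence $H_{ij}/\delta$ is bounded in $\mathscr S$, and has an accumulation point $e'$ with
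$$e'=h_j\bar E_{ij}/f_j\ \text{ on }Z_i',\qquad e'=h_i\bar E_{ij}/f_i\ \text{ on }Z_j'.$$

Suppose that $h_i\ne0$ and $h_j=0$. The first equation gives $e'\in I_i$, and the second then makes $\bar E_{ij}$ $(i,j)$-exceptional. This contradicts $\bar E\in\Omega$. As $\bar H\ne0$, all the $h_i$ are nonzero.

*Step 4: the contradiction.* For $\alpha\in J_i$, the matrix $\bar H(\bar x_\alpha)$ has rank $m-1$, by Steps 2 and 3. Hence, for small $\delta$, the kernel of $H(x_\alpha)$ is the line spanned by $y_\alpha$, and so $\alpha\in J$.

It follows that $\bar E'(\bar x_\alpha)\mathbf e_i=0$ for all $\alpha\in J_i$. As in Step 2, $\bar E'$ is diagonal. Since it belongs to $\mathscr N$, it is zero, a contradiction. ∎

**PROOF OF THEOREM 4.1.** Fix $\delta$ as in Lemma 4.4. For $J\subset\{1,\dots,\sigma m\}$, let $\Theta_J$ be the set of triples
$$\big(H,(x_\alpha),g\big)\in\mathscr X_m\times\mathbb P^{\sigma m}\times\mathscr S^m$$
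for which the linear system
$$\big(\operatorname{diag}(g(x_\alpha))+\delta E(x_\alpha)\big)v=0\qquad(\alpha\in J,\ v\in\ker H(x_\alpha))\tag{4.4}$$
has exactly one solution $E\in\mathscr N$. The set $\Theta_J$ is semi-algebraic, and the solution is a semi-algebraic function on it.

Every $E\in\Omega$ is a value of one of these finitely many functions. Indeed, the minimiser $G$ of $(P_{E,\delta})$ is nonzero and is a positive combination of elements of $\mathscr X_m$. Let $H$ be one of them. Positive semi-definiteness and (4.3) give $H(x_\alpha)y_\alpha=0$ for all $\alpha$. With $J$ as in Lemma 4.4, the matrix $E$ solves (4.4), and that lemma shows that it is the only solution.

Comparing dimensions, we obtain
$$N_m-\sigma m=\dim\Omega\le\dim\mathscr X_m+14\sigma m+\sigma m.\qquad∎$$

## 5. The worst case and two classes of problems

Regard the entries of $G\in V_m$ as sextic forms on $\mathbb R^{15}$. Let $K_m\subset V_m^*$ be the convex hull of the functionals
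$$G\mapsto y^TG(x)y,\qquad |x|=|y|=1.$$
This is a compact convex semi-algebraic set. It is a base of $M(V_m)$ and has dimension $N_m-1$.

**THEOREM 5.1.** (a) *For $m\ge32$,*
$$N_m-16\sigma m\le\iota(M(V_m))\le N_m-680m-1,\qquad \iota(K_m)\ge N_m-16\sigma m.$$

(b) *For every $n\ge1$ there is a compact convex semi-algebraic set $K\subset\mathbb R^n$ such that every representation of $K$ by a problem (SISDP) with tame data satisfies*
$$\dim T\ge n-5000\sqrt n.$$

**PROOF.** The squares in $\mathscr X_m$ form a set of dimension less than $680m$. For $m\ge32$ we have $N_m-16\sigma m\ge\sigma m/2>680m$. Theorem 4.1 therefore gives
$$e(V_m)\ge N_m-16\sigma m.$$
The elements of $V_m$ that are nonnegative on $K_m$ are exactly those of $(V_m)_+$. Part (a) now follows from Theorems 3.1 and 3.2.

Part (b) is trivial for $n\le2.5\times10^7$. For larger $n$, take the largest $m$ with $N_m-1\le n$. Then
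$$m\ge32,\qquad n<N_m+\sigma(m+1),\qquad\sigma m\le\sqrt{2\sigma n}<279\sqrt n.$$
Identify the affine hull of $K_m$ with $\mathbb R^{N_m-1}$, and put $K=K_m\times[0,1]^{\,n-N_m+1}$. Since $K_m$ is a projection of $K$,
$$\iota(K)\ge N_m-16\sigma m>n-\sigma(17m+1)\ge n-17.1\,\sigma m>n-5000\sqrt n.\qquad∎$$

Together with Example 1.2, this proves (1.1).

**REMARK 5.1.** The cone $(V_m)_+$ is defined by one linear inequality for each $(x,\eta)$, so its index dimension is at most $m+13=O(\sqrt{N_m})$. Its dual has index dimension $N_m-\Theta(\sqrt{N_m})$. Thus duality, which preserves spectrahedral shadows, can change the index dimension drastically. In particular, the lower bound concerns the primal form (SISDP), and not its Lagrangian dual with finitely supported multipliers.

**REMARK 5.2.** A semi-infinite matrix inequality of order $p'$ indexed by $T$ is a scalar semi-infinite constraint indexed by the product of $T$ and a sphere of dimension $p'-1$. If such constraints are allowed, Theorem 5.1(b) therefore gives $\dim T+p'-1\ge n-5000\sqrt n$. We make no claim about $\dim T$ alone when $p'$ is unrestricted.

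### 5.1. Quadratically constrained quadratic programming

In [12, Example 1.3], a quadratic program in $w\in\mathbb R^\nu$ is relaxed to (SISDP) by dropping the rank condition on the matrix $(1,w^T)^T(1,w^T)$. The relaxation is exact for all quadratic objectives precisely when it represents the closed convex hull of the feasible rank-one matrices. One may try to achieve this by adding variables and semi-infinite families of cuts.

**COROLLARY 5.1.** *For each $\nu=680m$ with $m\ge32$, there is a finite system of quadratic constraints on $\mathbb R^\nu$, with compact feasible set, for which this convex hull has index dimension at least*
$$\nu^2/24-912\nu.$$

**PROOF.** Let $w$ range over $\operatorname{Sym}^3(\mathbb R^{15})\otimes\mathbb R^m$, which has dimension $680m$. Impose $|w|^2=1$ and the vanishing of all $2\times2$ minors of the flattenings of $w$. The feasible points are the tensors $x^{\otimes3}\otimes y$ with $|x|=|y|=1$.

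On these points, $y^TG(x)y$ is a quadratic form in $w$, which can be chosen to depend linearly on $G$. Hence $K_m$ is a linear image of the convex hull in question. Now apply Theorem 5.1(a), noting that $N_m\ge\nu^2/24$ and $16\sigma m=912\nu$. ∎

The order $\nu^2$ is optimal, by Example 1.2.

### 5.2. Moment problems of low degree

Blekherman, Hauenstein, Ottem, Ranestad and Sturmfels [2, Theorems 2 and 3] determined the Zariski closures of the families of extreme nonnegative forms that are not sums of squares in two cases. For ternary sextics the closure has projective dimension 17, and for quaternary quartics it has projective dimension 24. An extreme form is a sum of squares only if it is a square, so Theorem 3.1 gives the following values.

**COROLLARY 5.2.** *The closed moment cone of degree 6 on $\mathbb R^2$, which has dimension 28, has index dimension exactly 17. The closed moment cone of degree 4 on $\mathbb R^3$, which has dimension 35, has index dimension exactly 24. The same numbers are lower bounds when the measures are restricted to any closed set with nonempty interior.*

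In both cases $r=10$, so the bound $N-r-1$ of Theorem 3.2 is attained. In particular, no tame problem (SISDP) with an index set of dimension at most 16 represents the moments of degree at most 6 of measures on the unit square, however large its matrix variable is.

## 6. Conclusion

For tame data and scalar semi-infinite constraints, semi-definite constraints and auxiliary variables save at most $O(\sqrt n)$ of the $n-1$ index dimensions in the worst case. For the moment cone of an admissible space, the least index dimension is given exactly by Theorem 3.1. Among such cones with $V$ spanned by squares, Theorems 3.2 and 5.1 show that the square-root order of the saving is sharp.

Two questions remain open. The first is whether every compact convex semi-algebraic set in $\mathbb R^n$ admits a saving of order $\sqrt n$. The second is whether a bound of the form $(1-o(1))n$ survives when the semi-infinite constraints may be matrix inequalities of arbitrary order.

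## References

[1] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization", *SIAM J. Appl. Algebra Geom.* **3** (2019) 128–151.

[2] G. Blekherman, J. Hauenstein, J. C. Ottem, K. Ranestad and B. Sturmfels, "Algebraic boundaries of Hilbert's SOS cones", *Compos. Math.* **148** (2012) 1717–1735.

[3] M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields", arXiv:2206.06312.

[4] M. D. Choi and T. Y. Lam, "Extremal positive semidefinite forms", *Math. Ann.* **231** (1977) 1–18.

[5] L. van den Dries, *Tame topology and o-minimal structures* (Cambridge University Press, Cambridge, 1998).

[6] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions", *Israel J. Math.* **85** (1994) 19–56.

[7] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2", *Comm. Math. Phys.* **386** (2021) 1319–1335.

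[8] M. A. Goberna and M. A. López, *Linear semi-infinite optimization* (John Wiley & Sons, Chichester, 1998).

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations", *Math. Oper. Res.* **38** (2013) 248–264.

[10] J. W. Helton and J. Nie, "Sufficient and necessary conditions for semidefinite representability of convex hulls and sets", *SIAM J. Optim.* **20** (2009) 759–791.

[11] G. Li and K. Shu, "Bounds on the semidefinite programming complexity of the Euclidean ball", arXiv:2609.21089.

[12] S. J. Li, X. Q. Yang, K. L. Teo and S. Y. Wu, "A solution method for combined semi-infinite and semi-definite programming", *ANZIAM J.* **45** (2004) 477–494.

[13] A. Nemirovski, "Advances in convex optimization: conic programming", in *International Congress of Mathematicians (Madrid, 2006)*, Vol. I (European Mathematical Society, Zürich, 2007) 413–444.

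[14] OpenAI, "Hyperbolicity cones without semidefinite lifts", preprint, 2026, github.com/openai/math.

[15] R. M. Robinson, "Some definite polynomials which are not sums of squares of real polynomials", in *Selected questions of algebra and logic* (Nauka, Novosibirsk, 1973) 264–282.

[16] R. T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[17] C. Scheiderer, "Semidefinite representation for convex hulls of real algebraic curves", *SIAM J. Appl. Algebra Geom.* **2** (2018) 1–25.

[18] C. Scheiderer, "Spectrahedral shadows", *SIAM J. Appl. Algebra Geom.* **2** (2018) 26–44.
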